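# The Number of Minimal Concepts of a Target Outside the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target concept may lie outside the hypothesis space, Mukouchi proposed that an inference machine should converge to a minimal concept of the target, that is, to an inclusion-minimal hypothesis containing it. He showed that this can always be done for unions of at most $n$ pattern languages and for length-bounded elementary formal systems (EFS's) with at most $n$ axioms. A minimal concept need not be unique. We ask how many of them a fixed target has as $n$ grows.

Let $\beta(n)$ be the $n$-th iterate of the busy beaver function, and fix a finite alphabet with at least two letters and a finite set of predicate symbols. We show that a recursively enumerable target has at most $\beta(n+O(1))$ minimal concepts in either class. For unions of pattern languages, every regular target whose growth rate lies strictly between 1 and the alphabet size has at least $\beta(n-O(1))$ of them. An example is the set of words over $\{a,b\}$ without the factor $bb$. Regular targets of polynomial growth admit a recursive bound. For EFS's we construct a recursive target with at least $\beta(n-O(1))$ minimal concepts.

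## 1. Introduction

In identification in the limit from positive data, due to Gold [7], all correct final guesses denote the same concept. This changes once the target may lie outside the hypothesis space. Mukouchi [15] required the machine to converge to a minimal concept of the target. He proved that finite elasticity and M-finite thickness suffice for this whenever a minimal concept exists, and applied the result to Wright's unions of at most $n$ pattern languages [20] and to Shinohara's length-bounded EFS's with at most $n$ axioms [18]. His machine converges to the minimal concept of least index, so each minimal concept is its answer under some enumeration of the class. The number of minimal concepts therefore measures how far the whole target falls short of determining the answer.

Later work has mostly concerned the existence or the discovery of one best hypothesis. Kobayashi and Yokomori [11] characterized the identifiability of best upper approximations. Freydenberger and Reidenbach [5] studied the inference of descriptive patterns. Arimura, Shinohara and Otsuki [3] and Ng and Shinohara [16] studied how to find a good cover of a finite sample by several patterns. Høgsgaard and Pabbaraju [8] obtained statistical rates for finding a minimal concept. For targets inside the two classes above, Jain and Sharma [9] gave ordinal mind change bounds. As far as we know, the only earlier information on the number of minimal concepts of an infinite target in these classes is that it is finite, which follows from [15].

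In this paper we find the largest possible growth of this number for recursively enumerable targets. Each additional pattern or axiom costs one more application of the busy beaver function, and our upper and lower bounds differ by a constant number of applications. For unions of pattern languages the worst case occurs at ordinary targets, namely at every regular language of growth rate strictly between 1 and the alphabet size.

The upper bound is a quantitative form of Shinohara's argument [18]. For the lower bounds we use patterns to cover the words that do not encode computations. This technique comes from the undecidability proofs of Jiang et al. [10] and Kucherov and Rusinowitch [12], and the use of a long run of one letter to keep variables unary appears in [10]. Deriving nonrecursive growth from undecidability goes back to Meyer and Fischer [13]; see Arenas et al. [1] for a recent use in learning. These techniques yield many descriptions of languages containing the target, but all of those languages might contain the same minimal concept. Our main work is to exclude this, by a marking argument for patterns and by a diagonal argument for EFS's.

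Section 2 fixes notation. Section 3 gives the upper bound and a criterion for lower bounds, and Section 4 encodes computations by patterns. Sections 5 and 6 prove the lower bounds for unions of pattern languages and for EFS's.

## 2. Preliminaries

Fix a finite alphabet $\Sigma$ containing two distinct letters $a,b$. A *concept* is a subset of $\Sigma^+$. Targets are nonempty concepts.

**Definition 2.1.** A *cover* of a target $L$ is a concept that contains $L$. A *minimal concept* of $L$ within a class $\mathcal C$ is an inclusion-minimal cover of $L$ in $\mathcal C$. We write $\mu(L,\mathcal C)$ for the number of minimal concepts, counted as sets of words.

A *pattern* $\pi$ is a nonempty string of letters and variables. Its language $L(\pi)$ is obtained by substituting nonempty words for the variables. If empty words are also allowed, we obtain $E(\pi)$. For a finite set $P$ of patterns, $E(P)$ is the union of the sets $E(\pi)$ with $\pi\in P$. Deleting subsets of the variables shows that $E(P)\cap\Sigma^+$ is a finite union of pattern languages.

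Fix a finite set of predicate symbols of positive arity, including a unary symbol $p$. An EFS is a finite set of definite clauses, called axioms, whose terms are patterns. The length of an atom is the total length of its terms. An EFS is *length-bounded* if, under every nonerasing substitution, the head of each axiom is at least as long as its whole body. All EFS's below are length-bounded, and $L(\Gamma)$ is the set of words $w$ such that $p(w)$ is provable from $\Gamma$.

**Definition 2.2.** $\mathcal E_n$ is the class of languages $L(\Gamma)$ where $\Gamma$ has at most $n$ axioms. $\mathcal P_n$ is the class of unions of at most $n$ pattern languages.

Thus $\mathcal P_n$ is the part of $\mathcal E_n$ defined by axioms of the form $p(\pi)\leftarrow$. We write $\mathcal C_n$ in statements that hold for both hierarchies. In the case of $\mathcal P_n$, such statements refer only to axioms of this form.

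Let $\Gamma|m$ consist of the axioms of $\Gamma$ whose heads have length at most $m$. We use the following standard facts (cf. [2, 18]).

- **(E1)** The relation $w\in L(\Gamma)$ is decidable.
- **(E2)** $L(\Gamma|m)\subseteq L(\Gamma)$, and the two languages have the same words of length at most $m$.
- **(E3)** Up to renaming variables in each axiom, the EFS's with all heads of length at most $m$ form a finite set $D(m)$, which is computable from $m$.

**Theorem 2.1 (Shinohara [18]).** *The class $\mathcal E_n$ has finite elasticity. That is, for every infinite sequence of words $w_0,w_1,\dots$ there is an $i\ge1$ such that every concept in $\mathcal E_n$ containing $w_0,\dots,w_{i-1}$ contains $w_i$.*

The *growth rate* of $L$ is $\mathrm{gr}(L)=\limsup_m |L\cap\Sigma^m|^{1/m}$.

**Theorem 2.2 (cf. Szilard et al. [19]).** *A regular language either is a finite union of sets $u_0v_1^*u_1\cdots v_k^*u_k$, or contains a set $u\{v,w\}^+z$ with $v\ne w$ and $|v|=|w|$. Its growth rate is at most 1 in the first case and greater than 1 in the second.*

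We also use the decidability of Presburger arithmetic, and the theorem of Ginsburg and Spanier [6] that Presburger definable subsets of $\mathbb N^r$ are semilinear.

**Definition 2.3.** Let $S(k)$ be the largest running time of a halting $k$-state, two-symbol Turing machine started on a blank tape. Put $\beta(0)=2$ and $\beta(k+1)=S(\beta(k))$.

The function $S$ is strictly increasing, satisfies $S(2)=6$, and eventually exceeds every recursive function (cf. Radó [17]). For every partial recursive $\psi$ there is a constant $c$ such that
$$\psi(x)\le S(x+c)\quad\text{whenever }\psi(x)\text{ is defined},\tag{1}$$
because $x$ states suffice to write $x$ in unary. The next lemma says that recursive overheads do not accumulate under iteration.

**Lemma 2.3.** *Let $g$ be a recursive function.*

*(a) $g(\beta(k))<\beta(k+1)$ for all large $k$.*

*(b) If $m_0<m_1<\cdots$ and $m_{k+1}\le S(g(m_k))$ for all $k$, then there is a $c$ such that $m_k\le\beta(k+c)$ for all $k$.*

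*Proof.* Part (a) is immediate. For (b), we may assume that $g$ is strictly increasing. Choose an increasing recursive function $r$ such that $r(y)-y$ bounds the codes of all $y$-state machines. Apply (1) to the function that sends the code of a machine halting in $T$ steps to $r(g(T))$. This gives $r(g(S(y)))\le S(r(y))$ for all large $y$. Hence the numbers $y_k=r(g(m_k))\ge m_k$ satisfy $y_{k+1}\le S(y_k)$ for all large $k$, and (b) follows by induction. ∎

## 3. Counting Minimal Concepts

**Theorem 3.1.** *Let $L$ be a recursively enumerable target.*

*(a) Every cover of $L$ in $\mathcal C_n$ contains a minimal concept of $L$ within $\mathcal C_n$.*

*(b) There is a $c$ such that $\mu(L,\mathcal C_n)\le\beta(n+c)$ for all $n$.*

*(c) If $L\subseteq L(\Gamma)$ is a decidable property of $\Gamma$, then $\mu(L,\mathcal C_n)$ is bounded by a recursive function of $n$.*

Part (a) is in [15]. It comes out of the same argument as the other two parts.

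*Proof.* Let $\psi(\Gamma)$ be the length of the first word in a fixed effective enumeration of $L$ that is not in $L(\Gamma)$. By (E1), $\psi$ is partial recursive. Put $m_0=0$, and let $m_{k+1}$ be the largest of $m_k+1$ and the defined values of $\psi$ on $D(m_k)$. By (1) and (E3), $m_{k+1}\le S(g(m_k))$ for some recursive $g$.

Let $\Gamma$ have at most $n$ axioms and let $L\subseteq L(\Gamma)$. If $L\not\subseteq L(\Gamma|m_k)$, then $\Gamma|m_k$ misses a word of $L$ of length at most $m_{k+1}$. By (E2), $\Gamma$ then has an axiom with head length in $(m_k,m_{k+1}]$. This cannot happen for all of $k=0,\dots,n$. Therefore $L\subseteq L(\Gamma|m_n)$.

So every cover in $\mathcal C_n$ contains a member of one fixed family of at most $|D(m_n)|$ covers in $\mathcal C_n$. This gives (a) and the bound $\mu(L,\mathcal C_n)\le|D(m_n)|$. Lemma 2.3 gives (b). Under the assumption of (c), the sequence $(m_k)$ is recursive. ∎

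Both lower bounds will use the following criterion.

**Lemma 3.2.** *Let $L$ be a recursively enumerable target and $c_0$ a constant. Suppose that for every large $k$ there is a list of at least $\beta(k)/2$ covers of $L$ in $\mathcal C_{k+c_0}$ such that, for every $r$, each cover of $L$ in $\mathcal C_r$ is contained in at most $r$ members of the list. Then there is a $c$ such that for all $n\ge c$:*

*(a) $\mu(L,\mathcal C_n)\ge\beta(n-c)$.*

*(b) If a cover of $L$ in $\mathcal C_r$ is contained in every minimal concept of $L$ within $\mathcal C_n$, then $r\ge\beta(n-c)$.*

*Proof.* Put $n=k+c_0$. Each member of the list contains a minimal concept, and each minimal concept lies in at most $n$ members. Thus $\mu(L,\mathcal C_n)\ge\beta(k)/2n$. Since $k\le\beta(k-1)$, Lemma 2.3(a) shows that this is at least $\beta(k-1)$ for large $k$. A cover as in (b) lies in every member of the list, so $r\ge\beta(k)/2$. ∎

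## 4. Patterns and Computations

Call a pattern *separated* if its constants are among $a,b$ and no two occurrences of variables are adjacent. We consider words of the form
$$a^m\,b\,a^{n_1}\,b\,a^{n_2}\cdots b\,a^{n_s},\qquad s\ge1,\quad m>2n_i\ \text{ for all } i.\tag{2}$$
If such a word has a prefix $XX$, then $X\in a^*$. Otherwise $X$ would begin with $a^mb$, and $a^m$ would occur again after the first $b$. We call this the *square property*.

**Lemma 4.1.** *Let $Z$ be a recursively enumerable set of positive integers. There is a finite set $P$ of separated patterns such that every word of $V=\{a,b\}^+\setminus E(P)$ has the form (2), and $Z$ is the set of last exponents $n_s$ of the words of $V$.*

*Proof.* Take a counter machine that halts exactly on the inputs in $Z$ (Minsky [14]). Write a configuration on input $N\ge1$ as a vector of fixed length $d$. Its entries are 0, a positive state number, the counter values increased by 1, and finally $N$. Only the first entry is 0.

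A nonempty sequence $(n_1,\dots,n_s)$ has a *defect* if one of the following holds.

1. $s<d$.
2. Its first $d$ entries are not an initial configuration.
3. Some $2d$ consecutive entries begin with 0 but are not a configuration followed by its successor.
4. Its last $d$ entries are not a halting configuration.

The concatenation of the configurations of a halting run has no defect. Conversely, take a sequence without a defect. By induction, its successive complete blocks of length $d$ are the successive configurations of a run. The entry $n_{s-d+1}$ is 0 and lies in the last complete block, so $d$ divides $s$. The sequence is therefore a halting run, and $n_s\in Z$.

Each defect says that a window of some fixed length $r$ belongs to a Presburger definable set. Depending on the defect, the window must touch the beginning of the sequence, the end, both, or is unrestricted. By [6], the set is a finite union of sets
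$$\{\gamma_0+k_1\gamma_1+\dots+k_g\gamma_g : k_1,\dots,k_g\ge1\},\tag{3}$$
where $g\ge0$, the $\gamma_j$ lie in $\mathbb N^r$, and $\gamma_1,\dots,\gamma_g\ne0$. Choose $K\ge2$ with $K\ge2(g+1)$ for all these sets. Call a word *framed* if it has the form (2) with $n_i<\lfloor m/K\rfloor$ for all $i$.

First put into $P$ the following patterns, for $0\le j<K$:
$$a,\quad (ax)^2,\quad (ax)^2a,\quad a^jby,\quad (ax)^Ka^jb\,y\,ax,\quad (ax)^Ka^jb\,y\,ax\,b\,y'.$$
The first three cover $a^+$. The fourth covers the words containing $b$ whose initial run $a^m$ has $m<K$. The last two cover the words with $m\ge K$ and a later run of length at least $\lfloor m/K\rfloor$. By the square property none of them matches a framed word; in the last two, the image of $ax$ would have to be $a^{\lfloor m/K\rfloor}$. So exactly the framed words remain.

Next, for each set (3), put
$$\xi_i=a^{\gamma_0(i)}(ax_1)^{\gamma_1(i)}\cdots(ax_g)^{\gamma_g(i)}\qquad(1\le i\le r),$$
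and add to $P$ the patterns
$$(ax_0\,ax_1\cdots ax_g)^2a^j\ [\,by\,]\ b\xi_1\,b\xi_2\cdots b\xi_r\ [\,by'\,]\qquad(j=0,1).$$
We include the versions with and without each bracketed part. The exception is that the first part is always omitted if the window must touch the beginning, and the second is always omitted if it must touch the end.

Suppose a framed word matches such a pattern. By the square property, all of $x_0,\dots,x_g$ take values in $a^*$. Hence the $\xi_i$ are consecutive complete runs, and they exhibit the defect. Conversely, suppose a framed word has the defect. Then each $k_i$ is less than $\lfloor m/K\rfloor$, so $2(1+k_1+\dots+k_g)\le m$. We obtain a match by taking $x_i=a^{k_i-1}$ and filling the initial run with $x_0$ and $a^j$.

Thus $V$ consists of the framed words whose sequences are halting runs. Every halting run occurs, since $m$ can be taken large. ∎

We call the positive integers *positions*. For each position $\alpha$, list the intervals $[\alpha,\alpha')$ where $\alpha'$ is one of the following.

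- **(I1)** $\alpha+j$, for $1\le j\le\alpha$.
- **(I2)** $\alpha$ plus the running time of an $\alpha$-state machine on a blank tape.
- **(I3)** $\Phi_e(j)$, for $e,j\le\alpha$.

Here $\Phi_e(j)$ is the running time of the $e$-th partial recursive function $\varphi_e$ on input $j$. Outputs are written in unary, so $\Phi_e(j)\ge\varphi_e(j)$. Running times may be infinite, and in particular $[\alpha,\infty)$ is listed. An interval with $\alpha'\le\alpha$ is empty. Number the listed intervals $J_1,J_2,\dots$ in order of $\alpha$, allowing repetitions. For each position $t$, the set $\{i:t\in J_i\}$ is finite and computable from $t$.

**Lemma 4.2.** *For every $k\ge0$ there is an $\alpha\ge\beta(k)$ such that $[1,\alpha)$ is a disjoint union of $k+1$ listed intervals.*

*Proof.* Start with $[1,2)$, and repeatedly append $[\alpha,\alpha+S(\alpha))$. ∎

Given an integer $\ell\ge1$, let $q_1<q_2<\cdots$ be the primes greater than $\ell$, and put
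$$N_t=\prod_{i\,:\,t\in J_i}q_i,\qquad \pi_i=(ax)^2\,a\,y\,b\,(ax)^{q_i}.$$
The intervals $[t,t+1)$ and $[\alpha,\infty)$ show that the numbers $N_t$ are distinct and composite, and that $N_t\ge t$. Apply Lemma 4.1 to $Z=\{N_t:t\ge1\}$ to obtain $P$ and $V$. Let $V_t$ be the set of words of $V$ with last exponent $N_t$. These sets are nonempty and partition $V$.

**Lemma 4.3.** *Let $\omega\in V_t$. If $t\in J_i$, then $\omega\in L(\pi_i)$. If $\omega\in E(\pi_i)$, then $t\in J_i$, and in every match the constant $b$ of $\pi_i$ is the last $b$ of $\omega$.*

*Proof.* If $t\in J_i$, take $x=a^{N_t/q_i-1}$. This word is nonempty, and by (2) so is the word left for $y$. In any match, the square property gives $x\in a^*$. Hence $(ax)^{q_i}$ is the last run, and $q_i$ divides $N_t$. ∎

## 5. Unions of Pattern Languages

Until the end of the proof of Theorem 5.5, let $L$ be a recursively enumerable target with the following two properties.

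- **(T1)** $L$ contains a set $u\{v,w\}^+z$ with $v\ne w$ and $|v|=|w|=h$.
- **(T2)** Some word $f$ is not a factor of any word of $L$.

Property (T1) lets us place computations inside $L$. Property (T2) supplies words outside $L$ with which we can test a competing pattern. Put
$$\kappa=2|f|+3,\qquad A=v^\kappa\,vvwv\,v^\kappa,\qquad B=v^\kappa\,vvww\,v^\kappa,\qquad \ell=|A|=|B|,$$
and use Section 4 with this $\ell$. Let $W=u\{A,B\}^+z$, a subset of $L$. For a word or pattern $\tau$ with constants $a,b$, form $\tau^\circ$ by replacing $a,b$ with $A,B$ and then adding the prefix $u$ and the suffix $z$. We call these copies of $A$ and $B$ *blocks*.

**Lemma 5.1.** *In a word of $\{A,B\}^+$, the factor $vvw$ occurs only at offset $\kappa h$ within a block. In particular, $A$ and $B$ occur only as blocks.*

*Proof.* Number the letters of a word from 0. Call an index $i$ a *mismatch* if the letters at $i$ and $i+h$ exist and differ. Let $d$ be the first index at which $v$ and $w$ differ. In a word of $\{v,w\}^+$, if $jh+d'$ is a mismatch with $0\le d'<h$, then $d\le d'$ and $jh+d$ is also a mismatch.

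If $vvw$ occurs at offset $o$, then $o+h+d$ is a mismatch and none of the preceding $h$ indices is one. Hence $o+h+d\equiv d\pmod h$. So the occurrence is aligned with the factorization into copies of $v$ and $w$, and the lemma follows from the form of $A$ and $B$. ∎

**Definition 5.1.** For each letter $\sigma$, fix a letter $\sigma'\ne\sigma$ and put
$$F_\sigma=\sigma'\,f\,a^{|f|}\,b\,\sigma',$$
a word of length $\kappa$. A *marked copy* of a word is obtained by choosing one letter $\sigma$ and replacing some of its occurrences, possibly none, by $F_\sigma$. The replaced occurrences are the *marks*.

**Lemma 5.2.** *There is a finite set $P_0$ of patterns such that $E(P_0)$ contains $L\setminus W$ but contains no marked copy of a word of $W$.*

*Proof.* Surround words by end markers $\vdash$ and $\dashv$. Call a string *alien* if it is not a factor of any word of ${\vdash}W{\dashv}$. Put $\lambda=|u|+|z|+2\ell+2$.

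*Claim:* If $X\notin W$, then ${\vdash}X{\dashv}$ has an alien factor of length at most $\lambda$.

*Proof of the claim.* If $|X|\le\lambda-2$, take the whole string. Let $X$ be longer, and suppose it has no such factor. Then $X=uYz$, where $|Y|>2\ell$ and $Y$ begins and ends with a word of $\{A,B\}$. Each factor of $Y$ of length $2\ell$ extends within $X$ by $|u|$ letters to the left and $|z|$ letters to the right. The extension is not alien, so the factor occurs in a word of $\{A,B\}^+$. By Lemma 5.1 and induction, $Y$ is a product of blocks followed by a remainder shorter than $\ell$. Applying Lemma 5.1 to the last $2\ell$ letters shows that the remainder is empty. Thus $X\in W$. □

For each $X\in L\setminus W$, choose such an alien factor. Extend it within ${\vdash}X{\dashv}$ by $\kappa$ symbols on each side, or up to the end marker if that is nearer. Only finitely many strings $G$ arise, and none contains $f$. Turn each $G$ into a pattern by putting a fresh variable at each end that has no marker and deleting the markers. These patterns form $P_0$, and $E(P_0)$ contains $L\setminus W$.

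Suppose some $G$ occurs in a marked copy of a word of $W$, taken with end markers. Its alien part must meet an inserted $F_\sigma$. Then $G$ contains all of this $F_\sigma$, and hence contains $f$. This is a contradiction. ∎

**Lemma 5.3.** *Let $\tau$ be separated, let $\omega\in\{a,b\}^+$, and suppose a marked copy of $\omega^\circ$ matches $\tau^\circ$, with empty values allowed. Then the prefix $u$ and the suffix $z$ have no marks, and each constant of $\tau$ occupies a block without marks. All occurrences of a given variable occupy the same sequence of blocks with the same marks. In particular, the match induces a match of $\omega$ with $\tau$.*

*Proof.* The marked copy begins with $u$. If $u$ had a mark, its first mark would show $\sigma'$ where $u$ has $\sigma$. The same argument from the right applies to $z$. Remove $u$ and $z$.

Consider an occurrence of $C\in\{A,B\}$ in what remains. Since $C$ does not contain $f$, it contains no whole $F_\sigma$. So inserted words can meet the occurrence only within its first or last $\kappa$ letters, and its central part $vvwv$ or $vvww$ consists of original letters. By Lemma 5.1, this part is the centre of a block equal to $C$. If that block had a mark, the mark nearest the centre on that side would show $\sigma'$ where $C$ has $\sigma$. Hence the occurrence is a block without marks.

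Since $\tau$ is separated, every occurrence of a variable now occupies a marked copy of a product of blocks. It remains to show that such a string determines the product and its marks.

Suppose it has two readings, and cancel their common beginning. Then one reading starts with a mark, and the other starts with exactly $d\ge1$ unmarked letters. These letters do not contain $f$, while the string starts with $\sigma'f$. So $d\le|f|$. The string has length at least $\kappa$, so a mark follows in the second reading. Thus $F_\sigma$ occurs at offsets 0 and $d$, and has period $d$. This is impossible, because $F_\sigma$ contains $a^{|f|}b$. ∎

Let $Q$ be a finite set of indices such that the intervals $J_i$ with $i\in Q$ partition the positions. Put
$$H_Q=\Big(\Sigma^+\cap E\big(P_0\cup\{\tau^\circ:\tau\in P\}\big)\Big)\ \cup\ \bigcup_{i\in Q}L(\pi_i^\circ).$$
By Lemmas 4.1, 4.3 and 5.2, $H_Q$ is a cover of $L$. It belongs to $\mathcal P_{c_1+|Q|}$ for a constant $c_1$ independent of $Q$.

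For an arbitrary pattern $\rho$ over $\Sigma$, put
$$T(\rho)=\{t:\ \omega^\circ\in L(\rho)\text{ for some }\omega\in V_t\}.$$
The next lemma is the key step. It says that a pattern whose language stays inside $H_Q$ cannot do the work of two intervals.

**Lemma 5.4.** *If $L(\rho)\subseteq H_Q$, then $T(\rho)\subseteq J_i$ for some $i\in Q$.*

*Proof.* We may assume that $T(\rho)$ is nonempty. Let $\rho\theta=\omega^\circ$ with $\omega\in V_t$, and let $i\in Q$ be the index with $t\in J_i$.

Choose any variable $x$ of $\rho$ and any one letter occurrence $\sigma$ in $x\theta$, and replace that occurrence by $F_\sigma$. The resulting instance of $\rho$ is a marked copy of $\omega^\circ$, with one mark for each occurrence of $x$ in $\rho$. This instance lies in $H_Q$. By Lemma 5.2 it is not in $E(P_0)$. Since $\omega\in V$, Lemma 5.3 shows that it matches no $\tau^\circ$ with $\tau\in P$. So it matches $\pi_j^\circ$ for some $j\in Q$, and Lemmas 5.3 and 4.3 give $j=i$. The same two lemmas show that:

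1. the prefix $u$, the suffix $z$ and the last block $B$ have no marks;
2. the number of marks in the final run $A^{N_t}$ is a multiple of $q_i$.

The variable and the letter occurrence were arbitrary. By the first statement, no letter of $u$, of $z$, or of the last block $B$ is produced by a variable. Thus
$$\rho=u\,\rho_1\,B\,\rho_2\,z,\qquad \rho_2\theta=A^{N_t}.$$
By the second statement, the number of occurrences of each variable in $\rho_2$ is a multiple of $q_i$.

By Lemma 5.1, the displayed $B$ is the last occurrence of the string $B$ in $\rho_1B\rho_2$. So the factorization depends only on $\rho$. For any $t'\in T(\rho)$, the same reasoning therefore gives a substitution $\theta'$ with $\rho_2\theta'=A^{N_{t'}}$. Hence
$$\ell N_{t'}=|\rho_2\theta'|\equiv|\rho_2\theta|=\ell N_t\equiv0\pmod{q_i}.$$
Since $q_i$ is a prime greater than $\ell$, it divides $N_{t'}$. Thus $t'\in J_i$. ∎

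**Theorem 5.5.** *Let $L$ be a recursively enumerable target satisfying (T1) and (T2). There is a $c$ such that*
$$\beta(n-c)\le\mu(L,\mathcal P_n)\le\beta(n+c)\qquad\text{for all }n\ge c.$$

*Proof.* Given $k$, take $\alpha\ge\beta(k)$ and the partition of $[1,\alpha)$ from Lemma 4.2. For each $t\in(\alpha,2\alpha]$, append $[\alpha,t)$ and $[t,\infty)$ to obtain an index set $Q(t)$. This gives a list of $\alpha$ covers $H_{Q(t)}$ in $\mathcal P_{k+c_1+3}$.

Let $H=L(\rho_1)\cup\dots\cup L(\rho_r)$ be a cover of $L$. Since $W\subseteq L$, every position belongs to some $T(\rho_j)$. If $H\subseteq H_{Q(t)}$ and $t\in T(\rho_j)$, then Lemma 5.4 gives $T(\rho_j)\subseteq[t,\infty)$, so $t=\min T(\rho_j)$. Therefore $H$ is contained in at most $r$ members of the list. Lemma 3.2 and Theorem 3.1 complete the proof. ∎

**Theorem 5.6.** *Let $L$ be a regular target.*

*(a) If $\mathrm{gr}(L)\le1$, then $\mu(L,\mathcal P_n)$ is bounded by a recursive function of $n$.*

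*(b) If $1<\mathrm{gr}(L)<|\Sigma|$, then there is a $c$ such that $\beta(n-c)\le\mu(L,\mathcal P_n)\le\beta(n+c)$ for all $n\ge c$.*

*Proof.* (a) By Theorems 2.2 and 3.1(c), it suffices to decide whether all the words $X=u_0v_1^{j_1}u_1\cdots v_k^{j_k}u_k$ lie in a given finite union of pattern languages. The length of $X$, and the relation "the $i$-th letter of $X$ is $\sigma$", are Presburger definable in $j_1,\dots,j_k,i$. So is equality of two factors of $X$ given by their offsets and length. Quantifying over the lengths of the values of the variables, we can express $X\in L(\pi)$. The inclusion is therefore a Presburger sentence.

(b) Theorem 2.2 gives (T1). Suppose (T2) fails, and let an automaton for $L$ have $d$ states. Then every word of length $m$ extends to a word of $L$ by fewer than $d$ letters on each side. So $L$ has at least $|\Sigma|^m/d$ words of length at most $m+2d$, contrary to $\mathrm{gr}(L)<|\Sigma|$. Now apply Theorem 5.5. ∎

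**Example 5.1.** Let $\Sigma=\{a,b\}$, and let $L$ consist of the nonempty words without the factor $bb$. It contains $\{aa,ab\}^+$, so it has $\beta(n\pm O(1))$ minimal concepts within $\mathcal P_n$. Its complement $E(y\,bb\,y')$ belongs to $\mathcal P_4$, and has just one minimal concept for every $n\ge4$.

## 6. EFS Definable Classes

The target of Example 5.1 belongs to $\mathcal E_5$, through the axioms
$$p(a)\leftarrow,\quad p(b)\leftarrow,\quad p(ba)\leftarrow,\quad p(ax)\leftarrow p(x),\quad p(bax)\leftarrow p(x).$$
For EFS's we therefore need a different target. We construct one with many gaps. A cover can leave out any one of a great many gaps, but each gap that it leaves out requires an axiom of its own.

**Theorem 6.1.** *There are a recursive target $L$ and a constant $c$ such that*
$$\beta(n-c)\le\mu(L,\mathcal E_n)\le\beta(n+c)\qquad\text{for all }n\ge c.$$

*Proof.* Use Section 4 with $\ell=1$. Let $\omega_t$ be the first word of $V_t$ in length-lexicographic order; it is computable from $t$. Put $m(0)=0$, and define
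$$m(s)=\max\{|\omega_t|:t\le2s\}\quad(s\ge1),\qquad g(s)=2s+|D(m(s))|+1\quad(s\ge0).$$
By the recursion theorem there is an index $e$ with $\varphi_e(1)=g(0)$ and $\varphi_e(j+1)=g(\Phi_e(j))$ for $j\ge1$. By induction all these values are defined. Put $s_0=0$ and $s_j=\Phi_e(j)$ for $j\ge1$. Then $s_j\ge g(s_{j-1})$. In particular, $s_j\ge2j$ and the ranges $(s_j,2s_j]$ are disjoint. We choose positions $t_j$ in stages.

*Stage $j$ $(\ge1)$:* Each $\Gamma\in D(m(s_{j-1}))$ *forbids* the least $t\in(s_j,2s_j]$ with $\omega_t\notin L(\Gamma)$, if there is one. Fewer than $s_j$ positions are forbidden. Let $t_j$ be the least position in this range that is not forbidden.

Put
$$L=\Sigma^+\setminus\bigcup_{j\ge1}V_{t_j}.$$
The set $V$ is recursive, the index $t$ is computable from a word of $V_t$, and $(t_j)$ is an increasing recursive sequence. Hence $L$ is recursive.

*Claim:* If $L\subseteq L(\Gamma)$ and $\omega_{t_j}\notin L(\Gamma)$, then $\Gamma$ has an axiom with head length in $(m(s_{j-1}),m(s_j)]$.

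*Proof of the claim.* Otherwise, by (E2), $\Gamma$ and $\Gamma|m(s_{j-1})$ agree on all $\omega_t$ with $t\in(s_j,2s_j]$. All these words except $\omega_{t_j}$ belong to $L$. So $\Gamma|m(s_{j-1})$ forbids $t_j$, contrary to the choice of $t_j$. □

The intervals in the claim are disjoint. Hence a cover of $L$ in $\mathcal E_r$ omits at most $r$ of the words $\omega_{t_j}$.

Now let $k$ satisfy $\beta(k)\ge e$, and take $\alpha$ from Lemma 4.2. For each $j$ with $\alpha/2<j\le\alpha$ we have $s_j>\alpha$, and the intervals
$$[\alpha,s_j),\qquad[s_j,t_j),\qquad[t_j+1,\infty)$$
are listed, by (I3), (I1) and (I2) respectively. Thus the positions other than $t_j$ form a union of $k+4$ listed intervals.

The set $\Sigma^+\setminus V$ is a union of a fixed number $c_2$ of pattern languages. These come from $E(P)$ and from the sets $E(y\sigma y')$ with $\sigma\in\Sigma\setminus\{a,b\}$. By Lemma 4.3, adding the patterns $\pi_i$ of the $k+4$ intervals gives
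$$H_j=\Sigma^+\setminus V_{t_j}\ \in\ \mathcal P_{k+c_2+4}\subseteq\mathcal E_{k+c_2+4}.$$
We have obtained at least $\beta(k)/2$ covers of $L$, and a cover in $\mathcal E_r$ is contained in at most $r$ of them. Lemma 3.2 and Theorem 3.1 complete the proof. ∎

One might hope to avoid choosing among the minimal concepts by taking a single, somewhat larger hypothesis that is at least as good as all of them. Lemma 3.2(b), applied to the lists in the last two lower bound proofs, shows how large it would have to be.

**Corollary 6.2.** *For the target of Theorem 6.1 there is a $c$ such that, for $n\ge c$, every EFS defining a cover contained in all the minimal concepts within $\mathcal E_n$ has at least $\beta(n-c)$ axioms. For each target in Theorem 5.5, the corresponding statement holds for $\mathcal P_n$ and the number of patterns.*

Lying outside every $\mathcal E_n$ does not by itself force many minimal concepts.

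**Proposition 6.3.** *There is a recursive target $L$ that belongs to no $\mathcal E_n$ and satisfies $\mu(L,\mathcal E_n)\le n$ for all $n\ge1$.*

*Proof.* Let $u_0$ be the empty word. Given $u_{k-1}$, list the later words in length-lexicographic order as $w_0,w_1,\dots$. Take the least $i\ge1$ such that every concept in $\mathcal E_{2^k}$ containing $w_0,\dots,w_{i-1}$ contains $w_i$, and put $u_k=w_i$. Such an $i$ exists by Theorem 2.1, and it can be computed by (E1)–(E3).

The target $L=\Sigma^+\setminus\{u_1,u_2,\dots\}$ is recursive. A cover of $L$ in $\mathcal E_n$ contains $u_k$ whenever $2^k\ge n$. So it differs from $L$, and it is determined by which of at most $\log_2n$ fixed words it omits. ∎

## 7. Concluding Remarks

We have counted the correct answers in Mukouchi's model for two of its main families of hypothesis spaces. For recursively enumerable targets, the largest possible growth is $\beta(n\pm O(1))$ in both. For unions of pattern languages it is reached by every regular target of growth rate strictly between 1 and $|\Sigma|$. The finiteness of the set of minimal concepts, which is used to prove convergence, thus comes with no recursive bound in $n$ even for a fixed regular target. We have not tried to optimize the additive constants.

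Two questions remain open. Theorem 5.6 does not classify the regular targets of growth rate $|\Sigma|$, which include $\Sigma^+$ with its single minimal concept. We also do not know whether a recursive target outside every $\mathcal E_n$ can have exactly one minimal concept within $\mathcal E_n$ for all $n$.

## References

[1] M. Arenas, P. Barceló, L. Cofré and A. Kozachinskiy: Language generation: complexity barriers and implications for learning. arXiv:2511.05759 (2025).

[2] S. Arikawa, T. Shinohara and A. Yamamoto: Learning elementary formal systems. *Theoretical Computer Science* 95 (1992).

[3] H. Arimura, T. Shinohara and S. Otsuki: Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. *Proc. STACS* (1994).

[4] D. Angluin: Finding patterns common to a set of strings. *Journal of Computer and System Sciences* 21 (1980). (The origin of the pattern languages of Section 2.)

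[5] D. D. Freydenberger and D. Reidenbach: Inferring descriptive generalisations of formal languages. *Proc. COLT* (2010).

[6] S. Ginsburg and E. H. Spanier: Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16 (1966).

[7] E. M. Gold: Language identification in the limit. *Information and Control* 10 (1967).

[8] M. M. Høgsgaard and C. Pabbaraju: Agnostic language identification and generation. arXiv:2601.23258 (2026).

[9] S. Jain and A. Sharma: Elementary formal systems, intrinsic complexity, and procrastination. *Information and Computation* 132 (1997).

[10] T. Jiang, A. Salomaa, K. Salomaa and S. Yu: Decision problems for patterns. *Journal of Computer and System Sciences* 50 (1995).

[11] S. Kobayashi and T. Yokomori: On approximately identifying concept classes in the limit. *Proc. ALT* (1995).

[12] G. Kucherov and M. Rusinowitch: Undecidability of ground reducibility for word rewriting systems with variables. *Information Processing Letters* 53 (1995).

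[13] A. R. Meyer and M. J. Fischer: Economy of description by automata, grammars, and formal systems. *Proc. 12th Symposium on Switching and Automata Theory* (1971).

[14] M. L. Minsky: *Computation: Finite and Infinite Machines*. Prentice-Hall (1967).

[15] Y. Mukouchi: Inductive inference of an approximate concept from positive data. *Proc. ALT* (1994).

[16] Y. K. Ng and T. Shinohara: Inferring unions of the pattern languages by the most fitting covers. *Proc. ALT* (2005).

[17] T. Radó: On non-computable functions. *Bell System Technical Journal* 41 (1962).

[18] T. Shinohara: Rich classes inferable from positive data: length-bounded elementary formal systems. *Information and Computation* 108 (1994).

[19] A. Szilard, S. Yu, K. Zhang and J. Shallit: Characterizing regular languages with polynomial densities. *Proc. MFCS* (1992).

[20] K. Wright: Identification of unions of languages drawn from an identifiable class. *Proc. COLT* (1989).
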